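# A Short Convergence Proof for the Implicit Relaxed and Hybrid Methods with Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the weak and strong convergence theorems of Ceng, Ansari, and Wen. Their methods seek a point of a Hilbert space that minimizes a convex functional with Lipschitz gradient over a closed convex set $C$ and is fixed by an asymptotically strict pseudocontractive mapping $S$ in the intermediate sense. Both theorems follow from a single one-step inequality and a single fixed point lemma. We keep the original step-size conditions, the existence of a common solution, the summability assumptions of the weak theorem, and the bounded solution set of the strong theorem. The proof needs $S$ to be continuous rather than uniformly continuous, and it does not need $C$ to be bounded.

## 1. Introduction

Asymptotically nonexpansive mappings go back to Goebel and Kirk [1]. Bruck, Kuczumow, and Reich [2] allowed an additive error in the defining inequality, and Kim and Xu [3] studied a strictly pseudocontractive version. The following class, due to Sahu, Xu, and Yao [4], combines the two extensions.

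**Definition 1.** Let $C$ be a nonempty subset of a real Hilbert space, let $\kappa\in[0,1)$, and let $0\le\gamma_n\to0$. We call $S:C\to C$ *asymptotically $\kappa$-strict pseudocontractive in the intermediate sense* with sequence $\{\gamma_n\}$ if the least constants $c_n\ge0$ in
$$
\|S^nv-S^nw\|^2\le(1+\gamma_n)\|v-w\|^2+\kappa\|(v-S^nv)-(w-S^nw)\|^2+c_n,\qquad v,w\in C, \tag{1}
$$
tend to zero. (Finitely many $c_n$ may be infinite; upper bounds containing them are then vacuous.)

Let $C$ be closed and convex, let $f:C\to\mathbb R$ be convex with Lipschitz gradient, and let $\Gamma$ be the set of minimizers of $f$ on $C$. Ceng, Ansari, and Wen [5] proposed two methods for finding a point of $\operatorname{Fix}(S)\cap\Gamma$. They proved weak convergence of the first [5, Theorem 18] and strong convergence of the second [5, Theorem 20]. Related schemes appear in [6, 7], but we know of no other proof of these two theorems.

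The proofs in [5] import four results from [4]: an estimate for $\|S^nv-S^nw\|$, a passage from $x_n-S^nx_n\to0$ to $x_n-Sx_n\to0$, a demiclosedness principle, and the closedness and convexity of $\operatorname{Fix}(S)$. They also invoke the Baillon–Haddad theorem and the maximal monotonicity of $\nabla f+N_C$, where $N_C$ is the normal cone.

Our aim is to prove both theorems in full from elementary Hilbert space facts. There are three simplifications.

1. We never estimate $x_n-Sx_n$. We replace the intermediate iterates $t_n$ by $S^nt_n$, which are approximate fixed points of every power of $S$, without any continuity assumption. One short lemma thus replaces the first three imported results. The fourth is not needed.
2. We keep the term $f(y_n)-\min_C f$ in the extragradient inequality. Weak cluster points are then minimizers by convexity, so no monotone operator theory enters.
3. Completing a square bounds the regularization error by $\alpha_n\|u\|^2$, independently of the iterates. This removes the a priori estimates (60)–(68) of [5], and with them the Baillon–Haddad theorem. It also reduces the long chain (70) there to a comparison of three terms.

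The remaining ideas are classical. The extragradient estimate is due to Korpelevich [8] and was combined with fixed point steps by Nadezhkina and Takahashi [9]. Keeping a gap term in it is familiar from complexity analysis [10]. Rewriting (1) in terms of $I-S^n$ follows Browder and Petryshyn [11], and deducing $Sp=p$ from $S^mp\to p$ is the usual end of a demiclosedness proof, as in [4]. The concluding arguments are those of Opial [12] for weak convergence and of Haugazeau's hybrid method (see [13, 14]) for strong convergence. We write all of them out.

## 2. Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Weak convergence is denoted by $\rightharpoonup$, and $\omega_w(x_n)$ is the set of weak subsequential limits of $\{x_n\}$. The following assumptions apply to all lemmas and theorems below.

* **(A1)** $f:C\to\mathbb R$ is convex and differentiable with $L$-Lipschitz gradient; $Q:C\to C$ is a $\rho$-contraction, $\rho\in[0,1)$; $S:C\to C$ is continuous and satisfies Definition 1; and $F:=\operatorname{Fix}(S)\cap\Gamma\ne\emptyset$.
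* **(A2)** $\alpha_n>0$, $\lambda_n,\mu_n\in(0,1]$, and $\sigma_n,\beta_n\in[0,1]$, with $\alpha_n\to0$ and $\sigma_n\to0$.
* **(A3)** $\beta_n\ge\delta$ for some $\delta>0$, and $\sigma_n+\beta_n\le1-\kappa$.
* **(A4)** $\ell_n:=\lambda_n(\alpha_n+L)<1$ and $\{\lambda_n\}\subset[a,b]\subset(0,1/L)$.

Put $f^*=\min_Cf$. The regularized gradient $A_n=\nabla f+\alpha_nI$, written $\nabla f_{\alpha_n}$ in [5], is $(\alpha_n+L)$-Lipschitz. Given $x_n\in C$, both methods compute
$$
\begin{aligned}
y_n&=P_C\big(x_n-\lambda_n\mu_nA_nx_n-\lambda_n(1-\mu_n)A_ny_n\big),\\
t_n&=P_C\big(x_n-\lambda_nA_ny_n-\lambda_n(1-\mu_n)A_nt_n\big),\\
z_n&=(1-\sigma_n-\beta_n)t_n+\sigma_nQt_n+\beta_nS^nt_n,
\end{aligned} \tag{2}
$$
where $P_Kv$ denotes the unique point of $K$ nearest to $v$. Since $P_C$ is nonexpansive, the first two lines are fixed point equations for $\ell_n$-contractions of $C$. They therefore determine $y_n$ and $t_n$ uniquely.

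We use that bounded sequences have weakly convergent subsequences and that closed convex sets are weakly closed. We also use the standard relations
$$
\langle v-P_Kv,\,w-P_Kv\rangle\le0\qquad(K\text{ closed and convex},\ v\in H,\ w\in K), \tag{3}
$$
$$
\langle\nabla f(v),w-v\rangle\le f(w)-f(v)\qquad(v,w\in C), \tag{4}
$$
$$
\Big\|\sum_ia_iv_i\Big\|^2=\sum_ia_i\|v_i\|^2-\sum_{i<j}a_ia_j\|v_i-v_j\|^2\qquad\Big(\sum_ia_i=1\Big). \tag{5}
$$

We begin with the fixed point lemma.

**Lemma 2.** *If $\{t_n\}$ is any bounded sequence in $C$ with $t_{n+1}-t_n\to0$ and $t_n-S^nt_n\to0$, then $\omega_w(t_n)\subset\operatorname{Fix}(S)$.*

*Proof.* Put $B_m=I-S^m$. Expanding the left side of (1) gives
$$
(1-\kappa)\|B_mv-B_mw\|^2\le2\langle v-w,B_mv-B_mw\rangle+\gamma_m\|v-w\|^2+c_m. \tag{6}
$$
Fix $m$, so that $t_n-t_{n+m}\to0$. By (6) with exponent $n+m$, the vectors $d_n=B_{n+m}t_n-B_{n+m}t_{n+m}$ satisfy
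$$
(1-\kappa)\|d_n\|^2\le2\|t_n-t_{n+m}\|\,\|d_n\|+o(1).
$$
Hence $d_n\to0$. Since $B_{n+m}t_{n+m}\to0$, we get $B_{n+m}t_n\to0$. The points $w_n=S^nt_n$ therefore satisfy
$$
B_mw_n=S^nt_n-S^{n+m}t_n=B_{n+m}t_n-B_nt_n\longrightarrow0 .
$$

Now let $t_{n_i}\rightharpoonup p$. Then $p\in C$, $w_{n_i}\rightharpoonup p$, and $M=\sup_n\|p-w_n\|^2<\infty$. Take $(v,w)=(p,w_{n_i})$ in (6) and let $i\to\infty$. The inner product pairs a weakly null sequence with a strongly convergent one, so
$$
(1-\kappa)\|p-S^mp\|^2\le\gamma_mM+c_m .
$$
Thus $S^mp\to p$, and continuity gives $Sp=\lim_mS^{m+1}p=p$. ∎

In the next two lemmas, $\{x_n\}\subset C$ is arbitrary and $y_n,t_n,z_n$ are given by (2). For $u\in F$, define the nonnegative numbers
$$
\begin{aligned}
D_n&=(1-\ell_n)\big(\|x_n-y_n\|^2+\|y_n-t_n\|^2\big)+2\lambda_n\big(f(y_n)-f^*\big),\\
E_n&=\beta_n(1-\kappa-\sigma_n-\beta_n)\|t_n-S^nt_n\|^2,\\
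e_n(u)&=\alpha_n(1+\gamma_n)\|u\|^2+\frac{\sigma_n}{1-\rho}\|Qu-u\|^2+c_n .
\end{aligned}
$$

**Lemma 3.** *For every $u\in F$ and $n\ge1$,*
$$
\|z_n-u\|^2+D_n+E_n\le(1+\gamma_n)\|x_n-u\|^2+e_n(u). \tag{7}
$$

*Proof.* We omit the subscript $n$. By (4) and the identity $\langle v,u-v\rangle=\frac14\|u\|^2-\|v-\frac u2\|^2$,
$$
\langle Av,u-v\rangle\le f^*-f(v)+\tfrac\alpha4\|u\|^2,\qquad v\in C. \tag{8}
$$
Applying (3) to the two projections in (2) gives
$$
\begin{aligned}
\langle x-t,u-t\rangle&\le\lambda\langle Ay,u-t\rangle+\lambda(1-\mu)\langle At,u-t\rangle,\\
\langle x-y,t-y\rangle&\le\lambda\langle Ay,t-y\rangle+\lambda\mu\langle Ax-Ay,t-y\rangle .
\end{aligned}
$$
Add these inequalities and multiply by two. Using (8) at $y$ and at $t$, together with $f(t)\ge f^*$ and $\lambda\le1$, we obtain
$$
\begin{aligned}
&\|t-u\|^2-\|x-u\|^2+\|x-y\|^2+\|y-t\|^2\\
&\qquad\le2\lambda\langle Ay,u-y\rangle+2\lambda(1-\mu)\langle At,u-t\rangle+2\ell\|x-y\|\,\|y-t\|\\
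&\qquad\le2\lambda\big(f^*-f(y)\big)+\alpha\|u\|^2+\ell\big(\|x-y\|^2+\|y-t\|^2\big).
\end{aligned}
$$
That is,
$$
\|t-u\|^2\le\|x-u\|^2+\alpha\|u\|^2-D. \tag{9}
$$

Next, (5) and (1), with $S^nu=u$, give
$$
\|z-u\|^2\le(1-\sigma+\beta\gamma)\|t-u\|^2+\sigma\|Qt-u\|^2+\beta c-E .
$$
By convexity of the square,
$$
\|Qt-u\|^2\le\big(\rho\|t-u\|+\|Qu-u\|\big)^2\le\rho\|t-u\|^2+\frac{\|Qu-u\|^2}{1-\rho}.
$$
Hence
$$
\|z-u\|^2+E\le(1+\gamma)\|t-u\|^2+\frac\sigma{1-\rho}\|Qu-u\|^2+c .
$$
Inserting (9) and using $(1+\gamma)D\ge D$ proves (7). ∎

**Lemma 4.** *Suppose that $\{x_n\}$ is bounded and $D_n\to0$.*

*(a) We have $x_n-y_n\to0$, $x_n-t_n\to0$, and $z_n-x_n-\beta_n(S^nt_n-t_n)\to0$.*

*(b) If also $x_{n+1}-x_n\to0$ and $z_n-x_n\to0$, then $\omega_w(x_n)\subset F$.*

*Proof.* Since $\limsup_n\ell_n\le bL<1$ and $\lambda_n\ge a$, the condition $D_n\to0$ gives $x_n-y_n\to0$, $y_n-t_n\to0$, and $f(y_n)\to f^*$. In particular, $\{t_n\}$ and $\{Qt_n\}$ are bounded. The last expression in (a) equals $t_n-x_n+\sigma_n(Qt_n-t_n)$, so (a) follows.

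For (b), let $x_{n_i}\rightharpoonup p$, so that $t_{n_i}\rightharpoonup p$ and $y_{n_i}\rightharpoonup p$. By (a) and $\beta_n\ge\delta$, we have $t_{n+1}-t_n\to0$ and $t_n-S^nt_n\to0$. Lemma 2 gives $Sp=p$. By (4),
$$
f(p)\le f(y_{n_i})-\langle\nabla f(p),y_{n_i}-p\rangle\longrightarrow f^*,
$$
so $p\in\Gamma$. ∎

## 3. Weak Convergence Theorem

The implicit relaxed method takes $z_n$ as the next iterate.

**Theorem 5.** *Assume (A1)–(A4). Let $x_1\in C$ and $x_{n+1}=z_n$, with $y_n,t_n,z_n$ given by (2). Suppose that*

*(i) $\sigma_n+\beta_n\le1-\kappa-\tau$ for some $\tau>0$ and all $n$;*

*(ii) $\sum_n(\alpha_n+\gamma_n+\sigma_n+c_n)<\infty$.*

*Then $\{x_n\}$ and $\{y_n\}$ have a common weak limit in $\operatorname{Fix}(S)\cap\Gamma$.*

**Remark 6.** This contains [5, Theorem 18], which assumes in addition that $C$ is bounded, $S$ is uniformly continuous, and $\mu_n\to1$.

*Proof of Theorem 5.* We proceed in three steps.

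*Step 1. $\lim_n\|x_n-u\|$ exists for every $u\in F$, and $D_n,E_n\to0$.*

Put $s_n=\|x_n-u\|^2$. By (ii), $\sum_ne_n(u)<\infty$. Iterating (7) bounds every $s_n$ by
$$
\Big(s_1+\sum_ke_k(u)\Big)\prod_k(1+\gamma_k)<\infty .
$$
Hence $r_n=s_n+\sum_{k\ge n}\big(\gamma_ks_k+e_k(u)\big)$ is finite and nonnegative, and (7) reads
$$
0\le D_n+E_n\le r_n-r_{n+1}.
$$
Thus $\{r_n\}$ converges, so does $\{s_n\}$, and $D_n+E_n\to0$.

*Step 2. $\omega_w(x_n)\subset F$.*

By (i), $\delta\tau\|t_n-S^nt_n\|^2\le E_n\to0$. Lemma 4(a) now gives $x_{n+1}-x_n=z_n-x_n\to0$, so Lemma 4(b) applies.

*Step 3. The sequences converge weakly.*

Let $p,q\in\omega_w(x_n)$. By Steps 1 and 2, $\|x_n-p\|^2-\|x_n-q\|^2$ converges, and hence so does $\langle x_n,p-q\rangle$. Its limit equals both $\langle p,p-q\rangle$ and $\langle q,p-q\rangle$, so $p=q$. The bounded sequence $\{x_n\}$ thus has exactly one weak cluster point $p\in F$, and $x_n\rightharpoonup p$. Lemma 4(a) gives $y_n\rightharpoonup p$. ∎

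## 4. Strong Convergence Theorem

The implicit hybrid method follows (2) with a projection of the initial point. We keep exactly the tolerance $\theta_n$ of [5], so the algorithm is unchanged.

**Theorem 7.** *Assume (A1)–(A4), let $F$ be bounded, and suppose that $\inf_n\mu_n>0$. Starting from $x_1=x\in C$, compute $y_n,t_n,z_n$ by (2) and set*
$$
\begin{aligned}
C_n&=\{v\in C:\|z_n-v\|^2\le\|x_n-v\|^2+\theta_n\},\\
Q_n&=\{v\in C:\langle x_n-v,x-x_n\rangle\ge0\},\\
x_{n+1}&=P_{C_n\cap Q_n}x,
\end{aligned}
$$
*where $\theta_n=c_n+(\alpha_n+\gamma_n+\sigma_n)\Delta_n$ and*
$$
\Delta_n=\sup_{u\in F}\left\{\frac{33}{\mu_n^4}\|x_n-u\|^2+\left[\Big(\frac1{1-\rho}+\gamma_n\Big)^2+\frac{32\alpha_n^2}{\mu_n^4}\right]\big(\|u\|^2+\|Qu-u\|^2\big)\right\}.
$$
*Then the iteration is well defined, $F$ has a unique point $P_Fx$ nearest to $x$, and each of $\{x_n\}$, $\{y_n\}$, $\{z_n\}$ tends to $P_Fx$ in norm.*

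**Remark 8.** This contains [5, Theorem 20]. There $S$ is uniformly continuous and $0<\mu_n\to1$, which implies $\inf_n\mu_n>0$.

*Proof of Theorem 7.* Again there are three steps.

*Step 1. The iteration is well defined and $F\subset C_n\cap Q_n$.*

Suppose that $x_n$ is defined and $F\subset Q_n$; this holds for $n=1$ because $Q_1=C$. For $u\in F$, each of the numbers
$$
\|x_n-u\|^2,\qquad(1+\gamma_n)\|u\|^2,\qquad\frac{\|Qu-u\|^2}{1-\rho}
$$
is at most $\Delta_n$. Hence (7) gives
$$
\|z_n-u\|^2+D_n\le\|x_n-u\|^2+\theta_n, \tag{10}
$$
so $F\subset C_n$. The inequalities defining $C_n$ and $Q_n$ are affine in $v$ once $\|v\|^2$ is cancelled. Thus $C_n\cap Q_n$ is nonempty, closed, and convex, and $x_{n+1}$ exists. By (3), $F\subset C_n\cap Q_n\subset Q_{n+1}$, which completes the induction.

*Step 2. $\{x_n\}$ is bounded and $\omega_w(x_n)\subset F$.*

The inequality defining $Q_n$ can be written as
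$$
\|x-x_n\|^2+\|x_n-v\|^2\le\|x-v\|^2,\qquad v\in Q_n. \tag{11}
$$
Taking $v\in F$ shows that $\{x_n\}$ is bounded. Taking $v=x_{n+1}$ then shows that $\|x-x_n\|$ is nondecreasing with a finite limit $r$, and that $x_{n+1}-x_n\to0$.

Since $F$ is bounded and $\inf_n\mu_n>0$, the sequence $\{\Delta_n\}$ is bounded, so $\theta_n\to0$. From $x_{n+1}\in C_n$ we get $z_n-x_{n+1}\to0$, and hence $z_n-x_n\to0$. Now (10) gives $D_n\to0$. Lemma 4 yields $y_n-x_n\to0$ and $\omega_w(x_n)\subset F$.

*Step 3. The sequences converge strongly to $P_Fx$.*

Choose $p\in\omega_w(x_n)\subset F$. Every $x_n$ lies in the closed ball of radius $r$ about $x$, so $\|x-p\|\le r$. By (11) with $v=p$,
$$
\|x_n-p\|^2\le r^2-\|x-x_n\|^2\longrightarrow0 .
$$
Thus $x_n$, $y_n$, and $z_n$ all tend to $p$. Passing to the limit in (11) gives
$$
\|x-p\|^2+\|p-v\|^2\le\|x-v\|^2,\qquad v\in F,
$$
so $p$ is the unique point of $F$ nearest to $x$. ∎
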